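\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\Ts}{\mathfrak T}
\newcommand{\Y}{\mathsf Y}
\newcommand{\cc}{\mathsf c}
\newcommand{\x}{\mathbf x}
\newcommand{\ii}{\mathrm i}
\newcommand{\da}{\delta^{(1)}}
\newcommand{\db}{\delta^{(2)}}
\newcommand{\dc}{\delta^{(3)}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
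\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title[Mesh-uniform decay by resizing three elements]{Resizing Three Hermite Elements Gives Mesh-Uniform Exponential Decay for a Boundary-Memory Euler--Bernoulli Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the standard cubic Hermite approximation of a boundary-damped Euler--Bernoulli cantilever can be exponentially stable uniformly in the mesh size, without distributed damping, numerical viscosity or filtering. It suffices to take a mesh that is uniform in the Liouville coordinate and to resize three elements by suitable factors, which can be chosen arbitrarily close to one. The same factors serve for all positive $C^2$ densities and stiffnesses. They depend on the feedback only through the presence or absence of angular-velocity damping. With polynomial boundary memory truncated at length $S$, the decay has time scale at most $C(1+S)$, where $C$ may depend on the factors but not on the number $N$ of elements, for $N$ large. The factors create a threshold resonance at each of the three band edges of the element. Any finite resizing at the tip has a detuning $\varepsilon\ge0$, and its time scale is $O(1+S+\varepsilon^2N^2)$. The term $\varepsilon^2N^2$ is sharp for constant coefficients without distributed damping, under positive definite or pure tip-velocity feedback. We also obtain uniform null controllability of the unfiltered scheme by a tip force, in a sufficiently large fixed time.
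\end{abstract}

\maketitle

\section{Introduction}

Boundary damping often loses its uniform effect under space discretization. Discrete waves near an edge of the numerical spectrum have almost zero group velocity and hardly reach the damper. For the wave equation this goes back to Banks, Ito and Wang \cite{BIW} and Infante and Zuazua \cite{IZ}. Higher-order elements have several spectral bands and hence several such edges \cite{MZ}. Ayd\i n \cite{Aydin} recently proved that consistent-mass wave elements of every degree fail to be uniformly observable on uniform meshes. Le\'on and Zuazua \cite{LZ} found a loss of uniform boundary controllability for a finite-difference beam.

The usual remedies filter the high frequencies \cite{IZ,LZ}, add numerical viscosity \cite{TZ}, or replace the scheme by a mixed or order-reduced one \cite{BIW,CM,LG}. Closest in spirit to the present work, Ervedoza, Marica and Zuazua \cite{EMZ} keep the lowest-order wave schemes and grade the whole mesh towards the observed end. For beams, the standard conforming method uses cubic Hermite elements, which preserve dissipativity \cite{MA}. Bomisso \cite{Bom} studied this method for a cantilever with boundary memory truncated at length $S$. He obtained the optimal time scale $1+S$ uniformly in the meshes under distributed damping. Without distributed damping he obtained it for the continuous beam only, under conditions on the gains. He left the mesh-uniform question open and gave a conditional obstruction \cite[Proposition~B.1]{Bom}.

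We show that the answer can be changed by resizing three elements. Number the elements of a uniform mesh from the tip. For any large fixed integer $n$, we multiply the lengths of the elements $n$, $n^2$ and $n^3$ by suitable factors
\[
 1-\frac{11}{60\,n}+O(n^{-2}),\qquad
 1+\frac{89}{36\,n^2}+O(n^{-3})\quad\text{and}\quad
 1-\frac{1561}{612\,n^3}+O(n^{-4}).
\]
The Galerkin generator $\A$, with its exact mass and stiffness matrices, then satisfies
\[
 \|e^{t\A}\|\le e^{\pi/2}e^{-ct/(1+S)}
\]
for every sufficiently large number $N$ of elements, every $S>0$ and every history mesh (Theorem~\ref{thm:main}). The result covers positive $C^2$ coefficients when lengths are measured in the Liouville coordinate. One triple of factors serves for all such beams with angular-velocity feedback, and another for all those without it. The constant $c$ depends on $n$, and we do not estimate this dependence. For constant coefficients without distributed damping, and with positive definite or pure tip-velocity feedback, we also determine exactly which finite resizings work (Theorem~\ref{thm:sharp}). The uniform mesh is not among them.

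The mechanism relies on the dispersion of the beam. Near a band edge, the envelope of a discrete wave behaves like a solution of a Schr\"odinger equation whose coefficients do not degenerate with the mesh size. This envelope generically sees a Dirichlet condition at the tip, and so avoids the damper. A threshold resonance turns the Dirichlet condition into a Neumann condition, as is known for shrinking potentials and thin waveguides \cite{Seba,Grieser}. We create such a resonance at all three band edges at once, using only the mesh. The other frequencies are controlled through the entrywise positivity of the Hermite transfer matrix, a discrete counterpart of a lemma of Leighton and Nehari \cite{LN}.

Section~\ref{sec:model} describes the scheme. Section~\ref{sec:tuning} constructs the meshes. Section~\ref{sec:decay} proves the decay estimate, its sharpness and the controllability result. Appendix~\ref{app:element} contains the element computation.

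\section{The beam and its Hermite approximation}\label{sec:model}

\subsection{The model and the meshes}

Let $a,\rho\in C^2([0,L])$ be positive. For $b>0$, $p>1$ and $S>0$, put
\[
 m(s)=pb(1+s)^{-p-1}\quad\text{and}\quad J_Sz=\int_0^Sm(s)z(s)\,ds.
\]
We study the system
\begin{equation}\label{eq:system}
\begin{cases}
 \rho w_{tt}+(aw_{xx})_{xx}+\zeta\rho w_t=0,& 0<x<L,\\
 w=w_x=0,& x=0,\\
 aw_{xx}+\da w_t+\db w_{tx}+\dc w_x=0,& x=L,\\
 (aw_{xx})_x=\gamma(w_t+J_Sz),& x=L,\\
 z_t+z_s=w_t(L,t),\quad z(t,0)=0,& 0<s<S.
\end{cases}
\end{equation}
For $a=\rho=1$ this is the truncated model of \cite{Bom}, written in the history framework of Dafermos \cite{Daf}. We always assume the structural conditions of \cite{Bom},
\begin{equation}\label{eq:structural}
 \gamma>0,\qquad \zeta,\da,\dc\ge0\quad\text{and}\quad
 Q_L=\begin{pmatrix}\gamma&\da/2\\ \da/2&\db\end{pmatrix}\ \text{positive semidefinite}.
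\end{equation}
The case of interest is $\zeta=0$. The \emph{feedback type} is $\iota=2$ if $\db=0$, which forces $\da=0$, and $\iota=3$ if $\db>0$.

A \emph{pattern} is a vector $\ell=(\ell_1,\dots,\ell_r)$ of positive numbers, with $r\ge0$, extended by $\ell_j=1$ for $j>r$. Put $\chi=(\rho/a)^{1/4}$. For $N>r$, define $h$ and the nodes $L=x_0>x_1>\dots>x_N=0$ by
\begin{equation}\label{eq:mesh}
 \int_{x_j}^{x_{j-1}}\chi\,dx=\ell_jh,\quad\text{with}\quad
 h=\frac1{\ell_1+\dots+\ell_N}\int_0^L\chi\,dx.
\end{equation}
These meshes are quasi-uniform and $h\asymp N^{-1}$. Let $V_N$ be the space of $C^1$ piecewise cubics with $w(0)=w'(0)=0$. Let $W$ be the space of continuous piecewise affine functions vanishing at $s=0$ on an arbitrary mesh of $[0,S]$. We also allow $W=\{0\}$, which gives the beam without memory.

\subsection{The Galerkin generator and its dissipation}

We write $(\cdot,\cdot)$ for the $L^2(0,L)$ product and $(\cdot,\cdot)_m$ for the $L^2(0,S)$ product with weight $m$. Set
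\[
 \E(w,\phi)=(aw'',\phi'')+\dc w'(L)\overline{\phi'(L)},\qquad
 \|w\|_\E^2=\E(w,w)\quad\text{and}\quad\|v\|^2=(\rho v,v).
\]
The space $V_N\times V_N\times W$ has the norm $\|(w,v,z)\|^2=\|w\|_\E^2+\|v\|^2+\gamma\|z\|_m^2$. The generator $\A(w,v,z)=(v,\dot v,\dot z)$ is defined by
\begin{equation}\label{eq:scheme}
\begin{aligned}
 (\rho\dot v,\phi)&=-\E(w,\phi)-\zeta(\rho v,\phi)-\bigl(\da v(L)+\db v'(L)\bigr)\overline{\phi'(L)}
 -\gamma\bigl(v(L)+J_Sz\bigr)\overline{\phi(L)},\\
 (\dot z,\psi)_m&=(v(L)-z',\psi)_m,
\end{aligned}
\end{equation}
for all $\phi\in V_N$ and $\psi\in W$. With $\mathbf v_L=(v(L),v'(L))^\top$ and $U=(w,v,z)$, put
\[
 \D(U)^2=\mathbf v_L^*Q_L\mathbf v_L+|J_Sz|^2.
\]

\begin{lemma}[Dissipation]\label{lem:diss}
There is $C>0$, independent of $S$ and of both meshes, such that
\[
 \zeta\|v\|^2+\D(U)^2+(1+S)^{-1}\|z\|_m^2\le-C\Real\langle\A U,U\rangle.
\]
\end{lemma}

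\begin{proof}
As in \cite[Lemma~3.6]{Bom}, the tests $\phi=v$ and $\psi=z$ give
\[
 -\Real\langle\A U,U\rangle=\zeta\|v\|^2+\mathbf v_L^*Q_L\mathbf v_L
 +\frac\gamma2m(S)|z(S)|^2+\frac\gamma2\int_0^S|m'||z|^2\,ds.
\]
Here $|m'|\ge(p+1)m/(1+S)$. Moreover $|J_Sz|^2\le\int_0^\infty m^2/|m'|\,ds\int_0^S|m'||z|^2\,ds$, and the first integral is finite because $p>1$.
\end{proof}

We measure the decay by the time scale
\[
 \Ts=\sup_{\omega\in\R}\|(\ii\omega-\A)^{-1}\|.
\]
A bound $\|e^{t\A}\|\le C_*e^{-c_*t}$ implies $\Ts\le C_*/c_*$, by the Laplace integral. Conversely, Wei's theorem \cite[Theorem~1.3]{Wei} states that every maximal dissipative operator on a Hilbert space with $\Ts<\infty$ satisfies
\begin{equation}\label{eq:wei}
 \|e^{t\A}\|\le e^{\pi/2}e^{-t/\Ts},\quad\text{for all }t\ge0.
\end{equation}

\section{Band edges and tuned meshes}\label{sec:tuning}

\subsection{The element transfer matrix}

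Let $\Pi$ denote the elementwise $L^2$ projection onto affine functions. On the unit element, the time-harmonic Galerkin equations for a cubic $u$ and a bending moment $M$ take the form
\begin{equation}\label{eq:cell}
 \Pi(u''-M)=0\quad\text{and}\quad M''=420\mu\,u.
\end{equation}
We call $(u,u',M,M')^\top$ the state, and its first two entries the nodal part.

\begin{lemma}[Positivity and dispersion relation]\label{lem:T}
For $\mu\ge0$, every state at $0$ determines a unique solution of \eqref{eq:cell}. The matrix $T(\mu)$ mapping it to the state at $1$ has positive entries for $\mu>0$. For $\lambda\ne0$, put $\cc=(\lambda+\lambda^{-1})/2$, $\varsigma=(\lambda-\lambda^{-1})/2$ and
\begin{equation}\label{eq:symbol}
 \mathsf S(\lambda)=\begin{pmatrix}g_1&g_0\varsigma\\-g_0\varsigma&g_2\end{pmatrix},\quad\text{with}\quad
 \begin{aligned}
 g_0&=6+13\mu,\\
 g_1&=12-156\mu-(12+54\mu)\cc,\\
 g_2&=4-4\mu+(2+3\mu)\cc.
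 \end{aligned}
\end{equation}
Taking nodal parts maps $\ker(T-\lambda)$ isomorphically onto $\ker\mathsf S(\lambda)$. Moreover $\det(\lambda-T)=4\lambda^2\Delta(\cc,\mu)/d$, where $d=12+12\mu+7\mu^2$ and
\[
 \Delta(\cc,\mu)=\det\mathsf S(\lambda)=d\,\cc^2-(24+444\mu+252\mu^2)\cc+12-828\mu+455\mu^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:element}. Dispersion analyses of beam elements are classical; see, for example, \cite{WB}. We use the scaled matrix
\[
 R(\nu)=D_\nu^{-1}T(\nu^4/420)D_\nu,\quad\text{with}\quad D_\nu=\diag(1,\nu,\nu^2,\nu^3).
\]
Reflection of the element gives $\Sigma R\Sigma=R^{-1}$, where $\Sigma=\diag(1,-1,1,-1)$. The three \emph{band edges} are $\nu_i=(420\mu_i)^{1/4}$, with the following data:
\begin{equation}\label{eq:edges}
\begin{array}{c|ccc}
 i&1&2&3\\\hline
 \mu_i&6&2/7&4/17\\
 \lambda_i&1&-1&-1\\
 \sigma_i&60/11&-36/89&612/1561
\end{array}
\end{equation}

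\begin{lemma}[Spectrum of the transfer matrix]\label{lem:spectrum}
Fix $\nu_{\max}>\nu_1$.
\begin{enumerate}
\item[(i)] For $0<\nu\le\nu_{\max}$, the eigenvalues of $R(\nu)$ are $Z^{\pm1}$ and $\lambda^{\pm1}$, with $Z>|\lambda|\ge1$ and $Z\ge e^{c_0\nu}$ for some $c_0>0$. We have $|\lambda|>1$ exactly when $\nu_3<\nu<\nu_2$ or $\nu>\nu_1$. The eigenvalues $Z^{\pm1}$ have eigenrows $\alpha_\pm$ and eigenvectors $\x_\pm$, continuous on $[0,\nu_{\max}]$, with $\alpha_\pm\x_\pm=1$ and $\x_-=\Sigma\x_+$. All entries of $\alpha_+$ and $\x_+$ are positive. Away from the three edges, $R$ has a uniformly conditioned eigenbasis.
\item[(ii)] On an interval $I_i$ around $\nu_i$ there are real analytic rows $\alpha,\beta$, which complete $\alpha_\pm$ to a basis, and a real analytic function $\tau$, such that
\begin{equation}\label{eq:normal}
 \begin{pmatrix}\alpha\\\beta\end{pmatrix}R=\lambda_iH\begin{pmatrix}\alpha\\\beta\end{pmatrix},\quad
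 H=\begin{pmatrix}1&1\\\tau&1+\tau\end{pmatrix},\quad
 \tau(\nu_i)=0\quad\text{and}\quad\nu_i\tau'(\nu_i)=\sigma_i.
\end{equation}
Define $\x$ by $\alpha\x=1$ and $\beta\x=\alpha_\pm\x=0$. At $\nu_i$, up to an overall sign, the entries of $\x$ have signs $(0,+,0,-)$ for $i=1,2$ and $(+,0,-,0)$ for $i=3$.
\item[(iii)] Let $\nu\in[\nu_3,\nu_2]\cup[\nu_1,\nu_{\max}]$ and let $\beta_-$ be a unit eigenrow for $\lambda^{-1}$. Then, uniformly in $\nu$,
\begin{equation}\label{eq:clamp}
 |y|\le C\bigl(|\alpha_-y|+|\beta_-y|\bigr),\quad\text{for all $y$ with zero nodal part}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Bands.} The Perron--Frobenius theorem gives a simple, strictly dominant eigenvalue $Z$ with positive eigenvectors. The spectrum is invariant under inversion, so $Z>1$. Hence $\Delta(\cdot,\mu)$ has the root $\cc_+=(Z+Z^{-1})/2>1$ and a second real root $\cc<\cc_+$. Now
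\[
 d(\cc-1)(\cc_+-1)=\Delta(1,\mu)=210\mu(\mu-6),\qquad
 d(\cc+1)(\cc_++1)=\Delta(-1,\mu)=6(17\mu-4)(7\mu-2).
\]
Thus $\cc>1$ exactly for $\mu>6$, $\cc<-1$ exactly for $4/17<\mu<2/7$, and the eigenvalues are simple except at the edges. By \eqref{eq:Tmatrix}, $(R(\nu)-I)/\nu$ is analytic at $0$. Its value there is a cyclic permutation matrix, with simple eigenvalues $\pm1,\pm\ii$. This gives the assertions at $\nu=0$ and $Z=1+\nu+O(\nu^2)$, and proves (i).

\emph{Edges.} We have $\mathsf S(1)=\diag(-210\mu,6-\mu)$ and $\mathsf S(-1)=\diag(24-102\mu,2-7\mu)$. At $\nu_i$ the double eigenvalue $\lambda_i$ therefore has a one-dimensional eigenspace. Its nodal part is spanned by $(0,1)$ for $i=1,2$ and by $(1,0)$ for $i=3$. This eigenspace is invariant under $\Sigma$ and is annihilated by the positive row $\alpha_+$, which gives the signs. Choose an analytic row $\alpha$ that vanishes on $\x_\pm$ but, at $\nu_i$, not on this eigenspace. Put $\beta=\alpha(\lambda_iR-I)$ and $\tau=2(\lambda_i\cc-1)$. The Jordan structure makes $\alpha$ and $\beta$ independent near $\nu_i$. The Cayley--Hamilton identity on $\ker\alpha_+\cap\ker\alpha_-$ gives the matrix $H$. Finally $\nu\tau'=-8\lambda_i\mu\,\Delta_\mu/\Delta_\cc$, and the values of $(\Delta_\mu,\Delta_\cc)$ at the three edges are
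\[
 (1260,-11088),\qquad(36,-1424/7)\quad\text{and}\quad(-36,-49952/289).
\]

\emph{Clamped end.} The common kernel of $\alpha_-$ and $\beta_-$ is spanned by $\x_+$ and an eigenvector for $\lambda$. By compactness, it suffices to show that their nodal parts have different slopes. The slope for $\x_+$ is positive and finite, which settles the edges. In the open gaps $g_1g_2=-g_0^2\varsigma^2\ne0$, the slope is $g_0\varsigma/g_2$, and its square is $-g_1/g_2$. In the first gap $\varsigma<0$. Also $g_2>0$ there, because $g_2=6/17$ at $\mu_3$. So the slope is negative. For $\mu>6$, the M\"obius map $\cc\mapsto g_1/g_2$ is injective, since
\[
 (12-156\mu)(2+3\mu)+(12+54\mu)(4-4\mu)<0.
\]
The squared slopes at $\cc$ and $\cc_+$ are then different.
\end{proof}

We take the $I_i$ disjoint and so small that $|\tau|\le1$ and $|\tau|\asymp|\nu-\nu_i|$ on $I_i$, and that (ii) holds on their closures.

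\subsection{Detuning and the three-element construction}

Let $e_1,\dots,e_4$ be the canonical basis and let $\mathcal L_\iota=\spn\{e_1,e_\iota\}$. The plane $\mathcal L_2$ describes a free end and $\mathcal L_3$ a sliding end. They are the high-frequency limits of the two feedback types; see Lemma~\ref{lem:tip}. For a pattern $\ell$, put $P=R(\ell_r\nu)\cdots R(\ell_1\nu)$. For $\nu\in I_i$, define
\begin{equation}\label{eq:detuning}
 \Phi_i(\ell,\nu)=\det\begin{pmatrix}\alpha_+Pe_1&\alpha_+Pe_\iota\\ \beta Pe_1&\beta Pe_\iota\end{pmatrix}
 \quad\text{and}\quad
 \varepsilon_\iota(\ell)=\max_{1\le i\le3}|\Phi_i(\ell,\nu_i)|.
\end{equation}
We call $\varepsilon_\iota(\ell)$ the \emph{detuning}, and say that $\ell$ is \emph{tuned} if it vanishes. The condition $\Phi_i(\ell,\nu_i)=0$ means that $P\mathcal L_\iota$ meets $\spn\{\x,\x_-\}$ nontrivially. The semi-infinite mesh then carries a bounded wave at the band edge, that is, a threshold resonance.

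The entries of $\x_-$ have signs $(+,-,+,-)$. Comparison with the signs of $\x$ shows that, for the empty pattern,
\begin{equation}\label{eq:uniform}
 \Phi_i(\varnothing,\nu_i)=0\quad\text{if and only if}\quad(i,\iota)=(3,3).
\end{equation}
So the uniform mesh is not tuned for either feedback type.

\begin{theorem}[Tuning by three elements]\label{thm:tuning}
There are absolute constants $n_0$ and $C_0$ with the following property. For every integer $n\ge n_0$ and $\iota\in\{2,3\}$, there are $t_1,t_2,t_3\in\R$ with $|t_q+1/\sigma_q|\le C_0/n$ such that the pattern of length $n^3$ given by
\begin{equation}\label{eq:pattern}
 \ell_{n^q}=1+t_qn^{-q}\quad(q=1,2,3)\quad\text{and}\quad\ell_j=1\ \text{otherwise}
\end{equation}
satisfies $\varepsilon_\iota(\ell)=0$.
\end{theorem}

\begin{proof}
Fix $i$ and evaluate all rows and vectors at $\nu_i$. Let $t=(t_1,t_2,t_3)$ range over a fixed bounded set. With $P_j=R(\ell_j\nu_i)\cdots R(\ell_1\nu_i)$, consider the bivector $(\lambda_iZ)^{-j}P_je_1\wedge P_je_\iota$. Let $A$ and $B$ be its pairings with $\alpha_+\wedge\alpha$ and $\alpha_+\wedge\beta$. Let $X\in\R^4$ collect its pairings with the other four wedges of the basis rows. The final value of $B$ is a nonzero multiple of $\Phi_i(\ell,\nu_i)$.

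\emph{One element.} By \eqref{eq:normal}, an element of length one acts by
\[
 (A,B,X)\longmapsto(A+B,\,B,\,\Gamma X),
\]
where $\Gamma$ has spectral radius $Z^{-1}<1$. An element of length $1+e$ acts by this map plus a matrix of size $O(e)$. We need one entry of that matrix. Differentiate $\beta(\lambda_iR-I)=\tau(\alpha+\beta)$ at $\nu_i$ and apply the result to $\x$. This gives $\lambda_i\beta R'\x=\tau'$. With $R_e=R((1+e)\nu_i)$, the coefficient of $A$ in the new value of $B$ is therefore
\[
 (\lambda_iZ)^{-1}\bigl[(\alpha_+R_e\x_+)(\beta R_e\x)-(\alpha_+R_e\x)(\beta R_e\x_+)\bigr]=\sigma_ie+O(e^2).
\]

\emph{Three scales.} Suppose that, just before element $n^q$,
\begin{equation}\label{eq:induction}
 A=n^qA^*+O(n^{q-1}),\qquad B=B^*+O(n^{-1})\quad\text{and}\quad X=O(1),
\end{equation}
with bounded $A^*,B^*$. Just after it, $A=O(n^q)$, $X=O(1)$ and $B=B^*+\sigma_it_qA^*+O(n^{-1})$. Hence \eqref{eq:induction} holds before element $n^{q+1}$, with both $A^*$ and $B^*$ replaced by $B^*+\sigma_it_qA^*$.

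If $(i,\iota)\ne(3,3)$, the initial value of $B$ is nonzero by \eqref{eq:uniform}. We divide the bivector by it. Then \eqref{eq:induction} holds for $q=1$ with $A^*=B^*=1$. If $(i,\iota)=(3,3)$, then $\mathcal L_3=\spn\{e_1,\x\}$, so initially $B=0$ and $A\ne0$. We normalize the initial value of $A$ to be $n$. Since $n\Gamma^{n-1}$ is bounded, \eqref{eq:induction} holds for $q=1$ with $A^*=1$ and $B^*=0$. Up to a nonzero factor independent of $t$, we conclude that $\Phi_i(\ell,\nu_i)=f_i(t)+O(n^{-1})$, where
\[
 f_i(t)=\begin{cases}
 (1+\sigma_it_1)(1+\sigma_it_2)(1+\sigma_it_3),&(i,\iota)\ne(3,3),\\
 \sigma_3t_1(1+\sigma_3t_2)(1+\sigma_3t_3),&(i,\iota)=(3,3).
 \end{cases}
\]

\emph{Exact zero.} Put $t_q^*=-1/\sigma_q$. The $\sigma_i$ are distinct and nonzero. Near $t^*$, each $f_i$ is thus $t_i-t_i^*$ times a function bounded away from zero. Consider the cube $|t_q-t_q^*|\le C_0/n$, with $C_0$ large and then $n$ large. The continuous real function $\Phi_i(\ell,\nu_i)$ has opposite signs on its two faces $t_i=t_i^*\pm C_0/n$. The Poincar\'e--Miranda theorem gives a common zero in the cube.
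\end{proof}

\begin{remark}[The two feedback types need different patterns]
By \eqref{eq:green}, $R$ preserves the form $\Omega(y,\tilde y)=y_1\tilde y_4-y_4\tilde y_1+y_3\tilde y_2-y_2\tilde y_3$. Hence $\Omega$ vanishes on $P^{-1}\spn\{\x,\x_-\}$ at an edge. Suppose that this plane contains nonzero vectors $y\in\mathcal L_2$ and $\tilde y\in\mathcal L_3$. Both are annihilated by the positive row $\alpha_+P$, so $\Omega(y,\tilde y)=-y_2\tilde y_3\ne0$. This contradiction shows that no pattern is tuned for both types.
\end{remark}

\section{Mesh-uniform decay}\label{sec:decay}

In this section $r$ is fixed, $\ell$ ranges over a compact set $\mathcal K\subset(0,\infty)^r$, and $\varepsilon=\varepsilon_\iota(\ell)$. Constants may depend on $r$, $\mathcal K$ and the coefficients in \eqref{eq:system}. They do not depend on $N$, $S$, $W$, $\ell\in\mathcal K$ or the frequency. We take $N\ge2r$ large.

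\subsection{The resolvent equation as a nodal recursion}

Let $(\ii\omega-\A)U=F$, with $U=(w,v,z)$, and let $f,g$ be the beam components of $F$. Since $\A$ is real, we may assume $\omega\ge0$. Put
\[
 G=\|F\|+\zeta\|v\|,\qquad\D=\D(U)\quad\text{and}\quad k=\max\{1,\sqrt\omega\}.
\]
We have $\ii\omega w=v+f$. Multiplying the beam equation by $\ii\omega$ gives, for all $\phi\in V_N$,
\begin{multline}\label{eq:veq}
 \E(v,\phi)-\omega^2(\rho v,\phi)+\ii\omega\bigl(\da v(L)+\db v'(L)\bigr)\overline{\phi'(L)}
 +\ii\omega\gamma\bigl(v(L)+J_Sz\bigr)\overline{\phi(L)}\\
 =\ii\omega\bigl(\rho(g-\zeta v),\phi\bigr)-\E(f,\phi).
\end{multline}
Use the coordinate $\xi=L-x$, with nodes $\xi_j=L-x_j$. Write $u(\xi)=v(L-\xi)$, $u_0=u(0)$ and $u_1=u'(0)$. Regard $a$, $\rho$, $\chi$, $G_0=\ii\rho(g-\zeta v)$ and $G_1=-af''$ as functions of $\xi$. Define $M\in H^2(0,L)$ by the second equation in
\begin{equation}\label{eq:ode}
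 \Pi(au''-M-G_1)=0\quad\text{and}\quad M''=\omega^2\rho u+\omega G_0,
\end{equation}
with the initial values
\begin{equation}\label{eq:tipdata}
 M(0)=\dc\bigl(u_1-f'(L)\bigr)-\ii\omega(\da u_0-\db u_1)\quad\text{and}\quad
 M'(0)=-\ii\omega\gamma(u_0+J_Sz).
\end{equation}
Two integrations by parts turn \eqref{eq:veq} into $(au''-M-G_1,\phi'')=0$. Since $\phi''$ ranges over all discontinuous piecewise affine functions, the first equation in \eqref{eq:ode} holds as well. The scaled nodal states are
\[
 y_j=\Bigl(u,\ \frac{u'}{k\chi},\ \frac{M}{ak^2\chi^2},\ \frac{M'}{ak^3\chi^3}\Bigr)^{\!\top}(\xi_j),\quad\text{for }0\le j\le N.
\]
The state $y_N$ has zero nodal part.

\begin{lemma}[Nodal recursion]\label{lem:recursion}
Fix $\nu_{\max}$ and let $\omega h^2\le\nu_{\max}^2$. For large $N$,
\begin{equation}\label{eq:recursion}
 y_j=R_jy_{j-1}+s_j,\quad\text{with}\quad\sum_{j=1}^N|s_j|\le CG/k,
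\end{equation}
where $R_j$ is the transfer matrix of the homogeneous system \eqref{eq:ode} on element $j$. If $\omega\ge1$ and $\nu=kh$, then $K_j=R_j-R(\ell_j\nu)$ satisfies $\|K_j\|\le Ch$ and
\begin{equation}\label{eq:cancel}
 |\beta K_j\x|\le Ch\bigl(h+|\nu-\nu_i|\bigr),\quad\text{for }j>r\text{ and }\nu\in I_i.
\end{equation}
For constant coefficients, $K_j=0$.
\end{lemma}

\begin{proof}
\emph{Rescaling.} Map element $j$, of length $h_j$, to $[0,1]$ with coordinate $t$. A star denotes a midpoint value. Put $\hat a=a/a_*$, $\hat\rho=\rho/\rho_*$, $\hat M=h_j^2M/a_*$ and $\hat\nu=\sqrt\omega\,\chi_*h_j$. Then \eqref{eq:ode} becomes
\[
 \Pi(\hat au_{tt}-\hat M)=h_j^2\Pi G_1/a_*\quad\text{and}\quad
 \hat M_{tt}=\hat\nu^4\hat\rho u+\omega h_j^4G_0/a_*.
\]
For a given initial state, this is a square linear system for the two coefficients of $u_{tt}$. By Lemma~\ref{lem:T}, it is uniformly invertible for bounded $\hat\nu$ and for $(\hat a,\hat\rho)$ near $(1,1)$ in $C([0,1])^2$.

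\emph{Sources.} Let $\mathsf g_j$ be $h^{-1/2}$ times the $L^2$ norm of $(G_0,G_1)$ on the element. Since $\omega h^2\le C$, the solution with zero initial state satisfies $|u|+h|u'|\le Ch^2\mathsf g_j$. Integration of the second equation then gives $|M|+h|M'|\le C\omega h^2\mathsf g_j$. Thus $|s_j|\le Ch\mathsf g_j/k$, and Cauchy--Schwarz proves \eqref{eq:recursion}.

\emph{Expansion.} Let $\omega\ge1$. The rescaled transfer matrix is smooth in $(\hat\nu^4,\hat a,\hat\rho)$ and upper triangular at $\hat\nu=0$. Its conjugate by $D_{\hat\nu}$ is therefore smooth up to $\hat\nu=0$. The matrix $R_j$ is obtained from this conjugate by diagonal factors that replace midpoint values by endpoint values. Hence $R_j$ is a smooth function of $(\hat\nu,\hat a,\hat\rho)$, equal to $R(\hat\nu)$ at $\hat a=\hat\rho=1$. Since the coefficients are $C^2$, \eqref{eq:mesh} gives
\[
 \hat\nu=\ell_j\nu+O(h^2)\quad\text{and}\quad(\hat a,\hat\rho)=(1,1)+(t-\tfrac12)\mathbf e+O(h^2),\quad\text{with}\quad\mathbf e=O(h).
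\]
Therefore $R_j=\mathcal R(\ell_j\nu,\mathbf e)+O(h^2)$, where $\mathcal R$ corresponds to exactly affine coefficients. This gives $\|K_j\|\le Ch$.

\emph{Cancellation.} Reflection gives $\Sigma\mathcal R(\nu,\mathbf e)\Sigma=\mathcal R(\nu,-\mathbf e)^{-1}$. Every directional derivative $K$ in $\mathbf e$ at $0$ thus satisfies $\Sigma K\Sigma=R^{-1}KR^{-1}$. At $\nu_i$, the rank-one matrix $\x\beta$ vanishes on $\x_\pm$ and equals $\lambda_iR-I$ on $\ker\alpha_+\cap\ker\alpha_-$. Its square is zero, so $\Sigma R\Sigma=R^{-1}$ gives $\Sigma\x\beta\Sigma=-\x\beta$. Consequently
\[
 \beta K\x=\beta R^{-1}KR^{-1}\x=\operatorname{tr}(K\Sigma\x\beta\Sigma)=-\beta K\x.
\]
So $\beta K\x=0$ at $\nu_i$, and Taylor's formula gives \eqref{eq:cancel}.
\end{proof}

\begin{lemma}[Control of the tip state]\label{lem:tip}
Put $Y=|y_0|+\db|u_1|+\D+G/k$. For every row $\mathbf a$ with entries in a fixed compact subset of $(0,\infty)$,
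\[
 Y\le C\bigl(|\mathbf ay_0|+\D+G/k\bigr)\quad\text{and}\quad\dist(y_0,\mathcal L_\iota)\le CY/k.
\]
\end{lemma}

\begin{proof}
Let $q=\da/(2\gamma)$. Completing the square gives $\gamma|u_0-qu_1|^2\le\D^2$. By \eqref{eq:tipdata}, $y_0=u_1\mathbf d+O(\D+G/k)$. Up to a fixed positive diagonal matrix,
\[
 \mathbf d=\Bigl(q,\ \frac1k,\ \frac{\dc+\ii\omega(\db-\da q)}{k^2},\ -\frac{\ii\omega\gamma q}{k^3}\Bigr)^{\!\top}.
\]
All entries have nonnegative real part, so $|\mathbf{ad}|\ge c(q+k^{-1})$. If $\da>0$, this controls $|u_1|$. If $\da=0<\db$, then $|u_1|\le C\D$ directly. If $\db=0$, it controls $|u_1|/k$, and $|\mathbf d|\le C/k$. The first estimate follows in each case.

The fourth entry of $y_0$ is always $O(Y/k)$. So is the second entry when $\db>0$, and the third when $\db=0$.
\end{proof}

\subsection{A resolvent observability estimate}

\begin{proposition}[Observability at all frequencies]\label{prop:obs}
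There are $N_0$ and $C$ such that, for $N\ge N_0$, every $\omega\in\R$ and every $U$,
\begin{equation}\label{eq:obs}
 \|w\|_\E+\|v\|\le C\bigl(G+(1+\varepsilon N)\D\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We choose successively large constants $\nu_{\max}$, $\Lambda$, $k_0$ and $N_0$.

\emph{Frequencies above the discrete spectrum.} Suppose $\omega h^2\ge\nu_{\max}^2$. Take $\phi=v$ and real parts in \eqref{eq:veq}. The inverse inequality $h^2\|v\|_\E+h^{1/2}|v(L)|+h^{3/2}|v'(L)|\le C\|v\|$ gives
\[
 \omega^2\|v\|^2\le C(h^{-4}+\omega h^{-2})\|v\|^2+C\omega(G+h^{-1/2}\D)\|v\|.
\]
For $\nu_{\max}$ large, this implies $\|v\|\le C(G+\D)$. Then $\|w\|_\E=\omega^{-1}\|v+f\|_\E\le C(G+\D)$.

From now on $\omega h^2\le\nu_{\max}^2$. Then $\|v\|\le C\max_j|y_j|$. Test the beam equation with $w$ and use $|\omega(\rho v,w)|=|(\rho v,v+f)|$. This gives
\begin{equation}\label{eq:reduce}
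 \|w\|_\E+\|v\|\le C\bigl(\max_j|y_j|+Y+G\bigr).
\end{equation}

\emph{Bounded frequencies.} Suppose $k\le k_0$. In the variables $(u,u',M,M')$, the homogeneous step of \eqref{eq:ode} is $I+h_j\mathcal B(\xi_{j-1})+O(h^2)$, where
\[
 \mathcal B(\xi)X=(X_2,\ X_3/a,\ X_4,\ \omega^2\rho X_1)^\top.
\]
Products of these steps are bounded, so $\max_j|y_j|\le C(|y_0|+G)$. As for Euler's method, the full product converges to the fundamental matrix of $X'=\mathcal BX$ at $L$, uniformly in $\omega$ and $\ell$. Since $\mathcal B$ has nonnegative entries, the first row of this matrix dominates its value at $\omega=0$, which has positive entries. For $N\ge N_0(k_0)$, the condition $u(L)=0$ thus reads $\mathbf ay_0=O(G)$, with $\mathbf a$ as in Lemma~\ref{lem:tip}. Hence $Y\le C(\D+G)$, and \eqref{eq:obs} follows.

\emph{Norms for the remaining range.} Let $k\ge k_0$ and $\nu=kh\le\nu_{\max}$. Given $\Lambda\ge1$, we take $k_0\ge\Lambda$ so large that $\Lambda h\le1$ and $4\Lambda h\le\log Z$. Constants are independent of $\Lambda$ and $k_0$ until the last step.

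If $\nu\in I_i$, set
\[
 \theta=|\tau|^{1/2},\qquad\vartheta=\theta+\Lambda h\quad\text{and}\quad|y|_*=|\alpha y|+\vartheta^{-1}|\beta y|.
\]
Otherwise set $\vartheta=1$, and let $|y|_*$ be the norm of the spectral projection of $y$ for $\lambda^{\pm1}$. In both cases $\vartheta\le2$, $k\vartheta\ge c\Lambda$ and $|y|\le C(|y|_*+|\alpha_+y|+|\alpha_-y|)$.

We call the frequency \emph{slow} if $|\lambda|\le e^{\Lambda h}$, and then put $\varpi_j=e^{-2\Lambda jh}$. Otherwise we call it \emph{fast} and put $\varpi_j=1$. Define
\[
 \Y=\max_{0\le j\le N}\varpi_j|y_j|,\qquad\Y_*=\max_{r\le j\le N}\varpi_j|y_j|_*\quad\text{and}\quad\eta=(G+\Y)/k.
\]
For $j>r$, we have $y_j=R(\nu)y_{j-1}+\tilde s_j$, with $\tilde s_j=K_jy_{j-1}+s_j$.

\emph{Boundary layers.} Solve the recursion for $\alpha_+y_j$ backward from $N$, and that for $\alpha_-y_j$ forward from $r$. Consecutive weights have ratio at most $Z^{1/2}$, and $h\sum_{l\ge0}Z^{-l/2}\le C/k$. Therefore, for $r\le j\le N$,
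\begin{equation}\label{eq:layers}
 \varpi_j|\alpha_+y_j|\le Z^{(j-N)/2}\varpi_N|\alpha_+y_N|+C\eta\quad\text{and}\quad
 \varpi_j|\alpha_-y_j|\le CZ^{r-j}|y_r|+C\eta.
\end{equation}
Since $Z^{(r-N)/2}\le e^{-ck}\le C/k$ and $\varpi_r\ge e^{-2r}$, it follows that
\begin{equation}\label{eq:layers2}
 |\alpha_+y_r|+\varpi_N|\alpha_-y_N|+h\sum_{j=r}^N\varpi_j\bigl(|\alpha_+y_j|+|\alpha_-y_j|\bigr)\le C\eta.
\end{equation}
On the first $r$ elements, $|y_j|\le CY$ and $y_r=Py_0+O(\eta)$. The entries of $\alpha_+P$ are positive and continuous on $\mathcal K\times[0,\nu_{\max}]$. Lemma~\ref{lem:tip} applies to this row and gives
\begin{equation}\label{eq:Y}
 Y\le C(\D+\eta).
\end{equation}
The first entry of $y_N$ vanishes and that of $\x_+$ is bounded below. Hence $\varpi_N|\alpha_+y_N|\le C(\Y_*+\eta)$. With \eqref{eq:layers}, this yields
\begin{equation}\label{eq:Yall}
 \Y\le C(\D+\eta+\Y_*).
\end{equation}

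\emph{The tip resonance.} We claim that
\begin{equation}\label{eq:start}
 |y_r|_*\le C\bigl((1+\varepsilon N)\D+\eta/\vartheta\bigr).
\end{equation}
Outside the intervals $I_i$, this follows from \eqref{eq:Y}. Let $\nu\in I_i$, so that $k\asymp h^{-1}$. Let $\tilde y$ be the orthogonal projection of $y_0$ onto $\mathcal L_\iota$. By \eqref{eq:detuning},
\[
 (\alpha_+Pe_1)(\beta P\tilde y)-(\beta Pe_1)(\alpha_+P\tilde y)=\Phi_i(\ell,\nu)\,\tilde y_\iota.
\]
Here $|y_0-\tilde y|\le ChY$, $|\alpha_+P\tilde y|\le C(hY+\eta)$ and $|\Phi_i(\ell,\nu)|\le\varepsilon+C\theta^2$. Hence
\[
 |\beta y_r|\le C\bigl((\varepsilon+\theta^2+h)Y+\eta\bigr).
\]
Dividing by $\vartheta\ge\theta+h$ and using \eqref{eq:Y} proves \eqref{eq:start}.

\emph{Propagation.} By \eqref{eq:cancel} and $\|K_j\|\le Ch$, we have, for $j>r$,
\[
 |K_jy|_*\le Ch\bigl(|y|_*+\vartheta^{-1}|\alpha_+y|+\vartheta^{-1}|\alpha_-y|\bigr).
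\]
Together with \eqref{eq:recursion} and \eqref{eq:layers2}, this gives numbers $d_j\ge0$ with
\begin{equation}\label{eq:sources}
 \varpi_j|\tilde s_j|_*\le Ch\Y_*+d_j\quad\text{and}\quad\sum_{j>r}d_j\le C\eta/\vartheta.
\end{equation}
We now prove that
\begin{equation}\label{eq:centre}
 \Y_*\le C\bigl(|y_r|_*+\eta/\vartheta+\Y_*/\Lambda\bigr).
\end{equation}

Consider first a slow frequency. We have
\[
 |R^jy|_*\le C(1+\Lambda jh)|\lambda|^j|y|_*.
\]
Outside the $I_i$, this follows by diagonalization. On $I_i$, put $l=\lambda_i\lambda$ and $E_j=(l^j-l^{-j})/(l-l^{-1})$, with $E_j=j$ at the edge. Then $H^j=E_jH-E_{j-1}I$, and the bound follows from
\[
 |E_j|\le C|\lambda|^j\min\{j,\theta^{-1}\}\quad\text{and}\quad
 |E_j-E_{j-1}|=\frac{|l^j+l^{1-j}|}{|l+1|}\le C|\lambda|^j.
\]
Consequently $\varpi_j|R^jy|_*\le Ce^{-\Lambda jh/2}|y|_*$. Duhamel's formula, \eqref{eq:sources} and $h\sum_{j\ge0}e^{-\Lambda jh/2}\le C/\Lambda$ give \eqref{eq:centre}.

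For a fast frequency, choose eigenrows $\beta_\pm$ for $\lambda^{\pm1}$, of norm comparable to one. On $I_i$ we take $\beta_\pm=\beta+(1-|\lambda|^{\mp1})\alpha$, and note that $\vartheta\asymp\theta\asymp|\lambda|-1$ there. In all cases,
\[
 |y|_*\asymp\vartheta^{-1}\bigl(|\beta_+y|+|\beta_-y|\bigr).
\]
Solve for $\beta_-y_j$ forward from $r$, using $h\sum_{j\ge0}|\lambda|^{-j}\le C/\Lambda$. This bounds $\vartheta^{-1}|\beta_-y_j|$ by the right side of \eqref{eq:centre}. By \eqref{eq:clamp} and \eqref{eq:layers2}, $|\beta_+y_N|\le C(|\beta_-y_N|+\eta)$. Solving for $\beta_+y_j$ backward from $N$ completes the proof of \eqref{eq:centre}.

\emph{Absorption.} We have $\eta/\vartheta\le C(G+\Y)/\Lambda$. Thus \eqref{eq:Yall}, \eqref{eq:start} and \eqref{eq:centre} give
\[
 \Y+\Y_*\le C(1+\varepsilon N)\D+C\Lambda^{-1}(G+\Y+\Y_*).
\]
Fix $\Lambda\ge2C$. The weights are then bounded below, because $Nh\le C$. Now \eqref{eq:Y} and \eqref{eq:reduce} imply \eqref{eq:obs}.
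\end{proof}

\subsection{The optimal time scale}

We use one result from \cite{Bom}. By \cite[Proposition~3.9]{Bom} and its proof, there are $S_0,h_0>0$ such that, if $S\ge S_0$ and the history mesh has step at most $h_0$, then some nonzero $z\in W$ satisfies $J_Sz=0$ and $\|z'\|_m\le CS^{-1}\|z\|_m$. Testing $\A$ on $(0,0,z)$ gives, for every beam and every beam mesh,
\begin{equation}\label{eq:Slower}
 \Ts\ge cS.
\end{equation}

\begin{theorem}[Mesh-uniform decay after resizing three elements]\label{thm:main}
Let $a,\rho\in C^2([0,L])$ be positive and assume \eqref{eq:structural}. For every $r\ge0$ and compact $\mathcal K\subset(0,\infty)^r$, there are $N_0$ and $C$ such that
\begin{equation}\label{eq:upper}
 \Ts\le C\bigl(1+S+\varepsilon_\iota(\ell)^2N^2\bigr)
\end{equation}
for all $\ell\in\mathcal K$, $N\ge N_0$, $S>0$ and all history meshes.

In particular, fix $n\ge n_0$ and let $\ell$ be the pattern of Theorem~\ref{thm:tuning} for the feedback type $\iota$. There are $N_0$ and $c>0$ such that
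\begin{equation}\label{eq:main}
 \|e^{t\A}\|\le e^{\pi/2}e^{-ct/(1+S)},\quad\text{for all }t\ge0,
\end{equation}
for all $N\ge N_0$, $S>0$ and all history meshes. This includes $\zeta=0$. The time scale is optimal, in the sense of \eqref{eq:Slower}, when $S\ge S_0$ and the history step is at most $h_0$.
\end{theorem}

\begin{proof}
Let $(\ii\omega-\A)U=F$. Then $-\Real\langle\A U,U\rangle\le\|F\|\|U\|$. Lemma~\ref{lem:diss} and Proposition~\ref{prop:obs} give
\[
 \|U\|^2\le C\|F\|^2+C(1+S+\varepsilon^2N^2)\|F\|\|U\|.
\]
The state space is finite-dimensional, so this proves \eqref{eq:upper}. For the pattern \eqref{eq:pattern} we have $\varepsilon=0$, and \eqref{eq:wei} gives \eqref{eq:main}.
\end{proof}

The functions $\Phi_i$ are smooth in $\ell$. Hence \eqref{eq:main} persists, with another $c$, when the three factors have errors of order $N^{-1}$. The next theorem shows that the detuning term in \eqref{eq:upper} cannot be reduced in general.

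\begin{theorem}[Necessity of tuning]\label{thm:sharp}
Assume \eqref{eq:structural}, with $\zeta=0$, and let $a,\rho$ be constant. Suppose that $Q_L$ is positive definite or that $\db=0$. There are $c,C_1>0$ such that, for $\ell\in\mathcal K$, $S>0$ and every history mesh,
\begin{equation}\label{eq:lower}
 \Ts\ge c\,\varepsilon_\iota(\ell)^2N^2,\quad\text{whenever }\varepsilon_\iota(\ell)N\ge C_1.
\end{equation}
For fixed $\ell$ and $S$, the semigroups are therefore exponentially stable uniformly in large $N$ if and only if $\ell$ is tuned. If $N\ge N_0$, $S\ge S_0$ and the history step is at most $h_0$, then
\[
 \Ts\asymp S+\varepsilon_\iota(\ell)^2N^2.
\]
\end{theorem}

\begin{proof}
Choose $i$ with $|\Phi_i(\ell,\nu_i)|=\varepsilon$. Since $\varepsilon$ is bounded on $\mathcal K$, a large $C_1$ forces $N$ to be large. Let $V^\circ=V_N$ if $\db=0$, and $V^\circ=\{\phi\in V_N:\phi'(L)=0\}$ otherwise.

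\emph{An eigenfrequency near the edge.} Compare the eigenproblem $\E(v,\phi)=\omega^2(\rho v,\phi)$ on $V^\circ$ with the periodic Hermite problem on the $N-r$ equal elements. They agree on the functions supported in these elements and clamped at both ends. This subspace has codimension at most $2r+2$ in $V^\circ$ and codimension two in the periodic space. By the min--max principle, the two counting functions differ by at most $2r+4$.

The periodic problem has an eigenfrequency whenever $\tau(\nu)=2(\cos\varphi-1)$ and $(\lambda_ie^{\ii\varphi})^{N-r}=1$, where $\nu=h\sqrt\omega\in I_i$. For $C$ large, more than $4r+8$ of these satisfy $0<\varphi\le C/N$. So there is an eigenfunction $v\in V^\circ$ with $\|v\|=1$ and
\[
 \tau(\nu)=2(\cos\varphi-1),\quad\text{with}\quad0<\varphi\le C/N.
\]
For all $\phi\in V_N$ it satisfies $\E(v,\phi)-\omega^2(\rho v,\phi)=\mathfrak r\,\overline{\phi'(L)}$, where $\mathfrak r=0$ if $\db=0$. Its states obey $y_j=R(\ell_j\nu)y_{j-1}$, with $M(0)=\dc u_1+\mathfrak r$ and $M'(0)=0$. In particular,
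\[
 \dist(y_0,\mathcal L_\iota)\le C|y_0|/N\quad\text{and}\quad|v(L)|+|\mathfrak r|/\omega\le C|y_0|.
\]

\emph{Small tip values.} The states at the ends of an element are bounded by its scaled nodal values, by \eqref{eq:blocks}. Hence $N^{-1}\sum_j|y_j|^2\le C$. This gives $|\alpha_+y_r|=Z^{r-N}|\alpha_+y_N|\le C/N$. By \eqref{eq:normal}, there are $A$ and $B$ with
\[
 \lambda_i^j\,\alpha y_{r+j}=A\cos j\varphi+B\,\frac{\sin j\varphi}{N\sin\varphi},\quad\text{for }0\le j\le N-r.
\]
If $N\to\infty$ and $N\varphi\to\varphi_*$, the averaged Gram matrix of these two sequences tends to that of $\cos\varphi_*t$ and $\sin(\varphi_*t)/\varphi_*$ in $L^2(0,1)$. The latter is positive definite, also for $\varphi_*=0$. By compactness, $|A|+|B|\le C$. Thus
\[
 |\beta y_r|=|A(\cos\varphi-1)+B/N|\le C/N.
\]
Apply Cramer's rule to the matrix in \eqref{eq:detuning} and the projection of $y_0$ onto $\mathcal L_\iota$. Since $y_r=Py_0$, we get $|\Phi_i(\ell,\nu)||y_0|\le C(1+|y_0|)/N$. As $|\Phi_i(\ell,\nu)|\ge\varepsilon-CN^{-2}$, a large $C_1$ gives
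\[
 |y_0|\le C/(\varepsilon N).
\]

\emph{Duality.} Let $U=(v/(\ii\omega),v,0)$, so that $\|U\|^2=2$. Let $\tilde U=(\tilde w,\tilde v,\tilde z)$ solve $(\ii\omega-\A)^*\tilde U=U$. Lemma~\ref{lem:diss} gives $\D(\tilde U)^2\le C\Real\langle\tilde U,U\rangle\le C\Ts$. By \eqref{eq:scheme},
\[
 2=\langle(\ii\omega-\A)U,\tilde U\rangle
 =\Bigl(\frac{\mathfrak r}{\ii\omega}+\da v(L)\Bigr)\overline{\tilde v'(L)}
 +\gamma v(L)\overline{\bigl(\tilde v(L)-J_S\tilde z\bigr)}.
\]
The first term is absent if $\db=0$. Otherwise $\D(\tilde U)$ controls $\tilde v'(L)$. Hence $2\le C|y_0|\Ts^{1/2}$, which proves \eqref{eq:lower}. The other assertions follow from \eqref{eq:wei}, \eqref{eq:Slower} and \eqref{eq:upper}.
\end{proof}

\subsection{Controllability without filtering}

\begin{corollary}[Uniform null controllability by a tip force]\label{cor:control}
Let $a,\rho\in C^2([0,L])$ be positive, let $\dc=0$, and fix a pattern with $\varepsilon_2(\ell)=0$. There are $T_0$, $C$ and $N_0$ with the following property. For every $N\ge N_0$ and $(w^0,v^0)\in V_N^2$, there is a control with $\|\mathsf f\|_{L^2(0,T_0)}\le C(\|w^0\|_\E+\|v^0\|)$ such that the solution of
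\[
 (\rho w_{tt},\phi)+(aw'',\phi'')=\mathsf f(t)\overline{\phi(L)},\quad\text{for all }\phi\in V_N,
\]
with initial state $(w^0,v^0)$ satisfies $w(T_0)=w_t(T_0)=0$.
\end{corollary}

\begin{proof}
We apply Russell's principle \cite{Rus}. Take $W=\{0\}$, $S=\gamma=1$ and $\zeta=\da=\db=0$. By \eqref{eq:upper} and \eqref{eq:wei}, there is $T_0$, independent of $N$, with $\|e^{T_0\A}\|\le1/2$. A damped trajectory starting from $U_1$ is a controlled trajectory with force $-v(L)$. By the energy identity, this force has $L^2$ norm at most $\|U_1\|$. Put $\mathcal J(w,v)=(w,-v)$. By time reversal,
\[
 U(t)=e^{t\A}U_1-\mathcal Je^{(T_0-t)\A}\mathcal Je^{T_0\A}U_1
\]
is a controlled trajectory with force of norm at most $2\|U_1\|$, and $U(T_0)=0$. The map $U_1\mapsto U(0)$ differs from the identity by at most $1/4$ in norm. It is therefore onto, with a uniformly bounded inverse.
\end{proof}

\section{Conclusion}

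The cubic Hermite scheme needs no interior dissipation to decay uniformly. Its high-frequency obstruction is concentrated at three band edges, and three slightly resized elements remove it for every beam with positive $C^2$ coefficients. The time scale $1+S$ of \cite{Bom} then holds without distributed damping. Under the hypotheses of Theorem~\ref{thm:sharp}, the three resonance conditions are also necessary among finite tip patterns.

Theorem~\ref{thm:tuning} locates the factors asymptotically, as a zero of three algebraic equations. It gives no numerical value for $n_0$, and the constant in \eqref{eq:main} may be small. We have not determined the shortest tuned pattern, or the one with the best decay rate.

\appendix
\section{Computation of the element transfer matrix}\label{app:element}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Two integrations by parts in \eqref{eq:cell} give, for every cubic $\phi$,
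\begin{equation}\label{eq:green}
 \int_0^1(u''\phi''-420\mu\,u\phi)\,dt=\bigl[M\phi'-M'\phi\bigr]_0^1.
\end{equation}
Write $q_j=(u(j),u'(j))^\top$ for $j=0,1$. The standard Hermite mass and stiffness matrices turn \eqref{eq:green} into
\begin{equation}\label{eq:blocks}
 A_+q_0+Bq_1=\begin{pmatrix}M'(0)\\-M(0)\end{pmatrix}\quad\text{and}\quad
 B^\top q_0+A_-q_1=\begin{pmatrix}-M'(1)\\M(1)\end{pmatrix},
\end{equation}
where
\[
 A_\pm=\begin{pmatrix}12-156\mu&\pm(6-22\mu)\\\pm(6-22\mu)&4-4\mu\end{pmatrix}
 \quad\text{and}\quad
 B=\begin{pmatrix}-12-54\mu&6+13\mu\\-6-13\mu&2+3\mu\end{pmatrix}.
\]
Since $\det B=d>0$, the initial state determines $q_1$, and hence $u$ and $M$. For a given initial state, \eqref{eq:cell} is a square linear system for the two coefficients of $u''$. So uniqueness implies existence. Solving \eqref{eq:blocks} gives
\begin{equation}\label{eq:Tmatrix}
 T(\mu)=\frac1d\begin{pmatrix}
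 p_1&p_2&6+13\mu&2+3\mu\\
 p_3&p_4&12+54\mu&6+13\mu\\
 p_5&p_6&p_4&p_2\\
 p_7&p_5&p_3&p_1
 \end{pmatrix},
\end{equation}
with
\begin{gather*}
 p_1=12+222\mu+182\mu^2,\qquad p_2=12+54\mu+14\mu^2,\qquad p_3=840\mu(1+\mu),\\
 p_4=12+222\mu+70\mu^2,\qquad p_5=105\mu(24+38\mu+7\mu^2),\\
 p_6=7\mu(120+78\mu+7\mu^2)\quad\text{and}\quad p_7=210\mu(24+94\mu+49\mu^2).
\end{gather*}
Every entry is positive for $\mu>0$.

The initial state and $(q_0,q_1)$ determine each other. Adding the equations of adjacent elements therefore shows that $T$ is conjugate to the companion matrix of
\[
 Bq_{j+1}+(A_++A_-)q_j+B^\top q_{j-1}=0.
\]
Since $\lambda B+A_++A_-+\lambda^{-1}B^\top=2\mathsf S(\lambda)$, the statements on eigenvectors and on the characteristic polynomial follow. Expanding $g_1g_2+g_0^2(\cc^2-1)$ gives $\Delta$.
\end{proof}

\end{document}
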